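# The limiting accuracy of Plefka–Taylor mean-field methods for sigmoid Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya and Keerthi approximate the log-likelihood of a belief network by expanding its energy to order $C$ and then applying Plefka's expansion to order $M$. We find how accurate these schemes can be for sigmoid networks whose weight matrix has spectral norm at most $\varepsilon$, as $\varepsilon\to0$. Let $b=\pi\sqrt{2e}$. Every choice of $M$ and $C$ makes an error of at least $\varepsilon^{(b+o(1))/\varepsilon}$ on some network with at most $(MC)^2+3$ units. A choice with $M\sim b/\varepsilon$ and $C=2M$ attains this accuracy on all networks with $N\le\exp(\varepsilon^{-o(1)})$ units. We also study when the radius of convergence of Plefka's series is guaranteed to exceed one. For the exact energy a norm below a constant times $1/\ln N$ suffices. For the energy truncated at a fixed order $C\ge3$, the critical norm has order exactly $N^{1/C-1/2}$.

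## 1. Introduction

Sigmoid belief networks (Neal, 1992) are directed graphical models in which each binary unit responds to a weighted sum of its parents. The likelihood of an observation is a sum over exponentially many hidden states. Saul, Jaakkola and Jordan (1996) approximated it by mean-field theory.

Bhattacharyya and Keerthi (2001), henceforth BK, identified this approximation as the first order of the expansion of Plefka (1982). To make the higher orders computable, they also expanded the energy about the mean input of each unit. This gives a family of schemes $\widehat G_{MC}$, where $M$ is the order of Plefka's expansion and $C$ is the order to which the energy is expanded. BK left open whether Plefka's series has radius of convergence greater than one, for either the exact or the truncated energy. They also asked for guarantees on the expansion of the energy.

The aim of this paper is to find how far this family can be pushed. The two expansions turn out to obstruct each other. A small error needs both $M$ and $C$ to be large, but when both are too large the worst-case error returns to order one. Balancing these requirements gives a best possible accuracy, which we determine with the sharp constant in the exponent.

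The closest rigorous results that we know of concern other regimes. Expansions at fixed means converge under absolute summability conditions on the interactions (Jansen, Kuna, & Tsagkarogiannis, 2023). Barvinok (2024) gives zero-free discs for multi-spin interactions, but for a dense network his condition requires the norm to be polynomially small in $N$. Bencs et al. (2025) justify the expansion for random spin glasses without a field. Opper, Paquet and Winther (2013) study the radius of a different cumulant expansion for Ising models. Spectral conditions are known to give rapid Gibbs sampling (Anari et al., 2023) and locality of the free energy of sparse Ising models (Montanari & Ren, 2026). Those two results concern real parameters, whereas a radius of convergence is decided at complex ones.

Section 2 reviews the two expansions. Section 3 states the results and derives their positive parts from a convergence criterion. Section 4 gives the examples that prove the negative parts. The criterion is proved in the appendices.

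## 2. Review of the Two Expansions

In this section we fix notation and estimate the remainder in the expansion of the energy.

### 2.1 The Schemes

A network has $N\ge2$ units $S_i\in\{0,1\}$ and energy

$$E(S)=\sum_i\{\ln(1+e^{M_i})-S_iM_i\},\qquad M_i=\sum_{j<i}w_{ij}S_j+h_i .$$

We write $\|W\|$ for the spectral norm of $W=(w_{ij})$. The biases and the depth are unrestricted. The visible units, if any, are clamped, and $Z$ is the sum of $e^{-E}$ over the hidden states.

Choose $u_i\in(0,1)$ for the hidden units and put $u_i=S_i$ for the visible ones. Plefka's function is

$$G(u,\gamma)=-\ln\sum_S e^{-\gamma E+\theta\cdot(S-u)},$$

where $\theta$ is chosen so that the means equal $u$. The minimum of $G(u,1)$ is $-\ln Z$, and it is attained at the exact posterior means.

Put $x=S-u$, $X=Wx$ and $\overline M=Wu+h$. BK replace $M_i$ by $\overline M_i+\beta X_i$, expand $E$ to order $C\ge1$ in $\beta$, and set $\beta=1$. Then $\widehat G_{MC}(u,\gamma)$ is the Taylor polynomial of degree $M$ in $\gamma$ of Plefka's function for this truncated energy. The mean-field equations are $\nabla_u\widehat G_{MC}(u,1)=0$.

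Let $\sigma$ be the sigmoid function, and define

$$\psi_i(y)=\ln(1+e^{\overline M_i+y})-\ln(1+e^{\overline M_i})-\sigma(\overline M_i)y,\qquad U=\sum_i\psi_i(X_i)-x\cdot Wx .$$

Then $E-U$ is affine in $x$. Truncation leaves this affine part unchanged and replaces $\psi_i$ by its Taylor polynomial $\psi_i^C$ of degree $C$. Call the result $U_C$.

Let $\langle\cdot\rangle$ be the average under the factorial distribution with means $u$. Absorbing linear terms into $\theta$ shows that, apart from a function affine in $\gamma$, $G$ equals

$$\Gamma(\gamma)=-\ln\langle e^{-\gamma U+\vartheta\cdot x}\rangle , \tag{1}$$

evaluated at the stationary point $\vartheta(\gamma)$ with $\vartheta(0)=0$. Define $\Gamma_C$ from $U_C$ in the same way. The error of the scheme is

$$e_{MC}=\widehat G_{MC}(u,1)-G(u,1)=\sum_{k\le M}\frac{\Gamma_C^{(k)}(0)}{k!}-\Gamma(1). \tag{2}$$

We denote the radii of convergence of $\Gamma$ and $\Gamma_C$ at zero by $\rho$ and $\rho_C$.

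### 2.2 The Taylor Remainder

For real $y$ we have $0\le\psi_i(y)\le y^2/8$ and $|\psi_i'(y)|\le|y|/4$.

Let $r=\psi_i^C-\psi_i$. Summing symmetrically over odd integers $k$,

$$\sigma(\overline M_i+y)=\tfrac12+\sum_k\frac1{y-d_k},\qquad d_k=\mathrm i\pi k-\overline M_i .$$

Hence $r'(y)=-\sum_k(y/d_k)^C/(y-d_k)$. Since $\sum_kk^{-2}=\pi^2/4$,

$$|r'(y)|\le(|y|/\pi)^C\quad(y\in\mathbb R),\qquad |r'(y)|\le3(|y|/\pi)^C\quad(y\in\mathbb C,\ |y|\le2). \tag{3}$$

The case $C=1$ gives $|\psi_i(y)|\le|y|^2/2$ for complex $|y|\le2$.

When $\overline M_i=0$, the function $\psi_i$ is

$$L(y)=\ln\cosh(y/2)=\sum_{k=1,3,\dots}\ln(1+z/k^2),\qquad z=(y/\pi)^2 .$$

Write $L_C$ for its Taylor polynomial, $r_C=L_C-L$, and $p=\lfloor C/2\rfloor$. The remainder of $\ln(1+s)$ after degree $p$ is $(-1)^p\int_0^s t^p(1+t)^{-1}dt$. So $r_C$ has constant sign on $\mathbb R$, and

$$\frac{z^{p+1}}{(p+1)(1+z)}\le|r_C(y)|\le2z^{p+1},\qquad |r_C(y)|\le z^p\ \text{ if }p\ge2. \tag{4}$$

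## 3. Limits of the Schemes

In this section we state the main results and prove their positive parts. Throughout, $b=\pi\sqrt{2e}\approx7.33$.

### 3.1 Main Results

**Theorem 1 (limiting accuracy).** For each $\delta\in(0,1)$ there is $\delta'>0$ such that the following hold for all sufficiently small $\varepsilon$.

(i) For every $M,C\ge1$ there is a two-layer network, with $\|W\|\le\varepsilon$ and at most $(MC)^2+3$ units, whose exact posterior means $u$ solve the mean-field equations and satisfy

$$|\widehat G_{MC}(u,1)+\ln Z|\ge\varepsilon^{(b+\delta)/\varepsilon}.$$

(ii) Let $M=\lfloor(b-\delta/2)/\varepsilon\rfloor$ and $C=2M$. If $\|W\|\le\varepsilon$ and $N\le\exp(\varepsilon^{-\delta'})$, then for all evidence and all $u$,

$$|e_{MC}|\le\varepsilon^{(b-\delta)/\varepsilon}.$$

In particular $|\inf_u\widehat G_{MC}(u,1)+\ln Z|$ obeys the same bound.

**Theorem 2 (radius of convergence).**

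(i) There is an absolute constant $K$ with the following property. If $\|W\|\le\varepsilon$ and $\ell=K\varepsilon\ln N\le1/2$, then $\rho,\rho_1,\rho_2\ge1/\ell$ for all evidence and all $u$. Plefka's series for the exact energy then has error at most $2KN\ell^{M+1}$ after order $M$. On the other hand, there are two-unit networks of every positive norm with $\rho=2\pi/\|W\|$.

(ii) For each $C\ge3$ there are constants $c_C,K_C>0$ with the following property. If $\|W\|\le c_CN^{1/C-1/2}$, then $\rho_C\ge2$ for all evidence and all $u$. For every large $N$ there is a two-layer network with $\|W\|\le K_CN^{1/C-1/2}$ and a $u$ for which $\rho_C<1$.

On the networks in Theorem 2(ii), part (i) gives $\rho\to\infty$. The divergence there is caused entirely by truncating the energy.

### 3.2 A Convergence Criterion

The positive statements all follow from one criterion, in which $e^{-\gamma\psi_i}$ is replaced by a general factor.

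**Proposition 3.** For each $\eta\in(0,1]$ there is $K\ge2$ with the following property. Let $\|W\|\le\varepsilon$ and $\ell\ge K\varepsilon\ln N$. Let $\omega=(\gamma,\tau)$ range over an open polydisc, centred at zero, on which $|\gamma|<1/\ell$. Let the functions $\phi_i(\omega,y)$ be holomorphic in $\omega$, continuously differentiable in real $y$, and equal to one when $\gamma=0$. Assume:

(a) For complex $|y|<2\ell$ we have $\phi_i=e^{f_i}$, with $f_i$ jointly holomorphic and $|f_i|\le1$.

(b) For real $y$ with $\ell\le|y|\le2\varepsilon\sqrt N$,

$$|\phi_i|+\varepsilon|\partial_y\phi_i|\le\exp\{(2-\eta)y^2/\varepsilon^2\}.$$

Define

$$\mathcal Z(\omega,\vartheta)=\Big\langle e^{\gamma x\cdot Wx+\vartheta\cdot x}\prod_i\phi_i(\omega,X_i)\Big\rangle .$$

Then the stationary point $\vartheta(\omega)$ with $\vartheta(0)=0$ extends holomorphically to the polydisc. So does $\Gamma(\omega)=-\ln\mathcal Z(\omega,\vartheta(\omega))$, and $|\Gamma(\omega)|\le KN$.

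The proof is in Appendix B. The constant 2 in (b) is the one in Hoeffding's tail bound for $X_i$. Keeping it at complex $\gamma$ is what gives the sharp value of $b$.

### 3.3 Convergence in Theorem 2

We take $\eta=1$ and $\ell=K\varepsilon\ln N$, and do not use $\tau$.

For (i), let $\phi_i=e^{-\gamma\psi_i}$ with $|\gamma|<1/\ell$. On $|y|<2\ell$ we have $|\gamma\psi_i|\le2\ell\le1$. For real $|y|\ge\ell\ge\varepsilon$,

$$|\phi_i|+\varepsilon|\partial_y\phi_i|\le e^{y^2/(8\ell)}\Big(1+\frac{y^2}{4\ell}\Big)\le e^{y^2/\ell}\le e^{y^2/\varepsilon^2}. \tag{5}$$

The same estimates hold for $\psi_i^1$ and $\psi_i^2$. Proposition 3 gives the radii, and Cauchy's estimate gives the error bound.

For (ii), let $\varepsilon=c_CN^{1/C-1/2}$ and $\phi_i=e^{-\gamma\psi_i^C}$ with $|\gamma|<2$. If $c_C$ is small, then $\ell\le1/4$ for every $N$. By Cauchy's estimate the $k$th Taylor coefficient of $\psi_i$ has modulus at most $2^{1-k}$. This gives (a).

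For real $|y|\le2\varepsilon\sqrt N$ we have $\varepsilon^2|y|^{C-2}\le(2c_C)^C$. Thus $|\psi_i^C|+|y\,\partial_y\psi_i^C|\le y^2/(8\varepsilon^2)$ when $c_C$ is small. As $\varepsilon\le\ell$, this gives (b), and so $\rho_C\ge2$. ∎

### 3.4 Proof of Theorem 1(ii)

The series for $\Gamma_C$ may diverge, but only its first $M$ terms enter (2). We build a convergent series with the same first $M$ terms. Put $r_i=\psi_i^C-\psi_i$ and

$$\phi_i=e^{-\gamma\psi_i}\Big(1+\tau\sum_{k=1}^M\frac{(-\gamma r_i)^k}{k!}\Big). \tag{6}$$

At $\tau=0$ this is the exact factor. At $\tau=1$ it agrees with $e^{-\gamma\psi_i^C}$ modulo $\gamma^{M+1}$. The stationary point is determined order by order, so $\Gamma(\gamma,1)$ and $\Gamma_C(\gamma)$ also agree modulo $\gamma^{M+1}$.

Choose $\eta,\delta'>0$ with $(b-\delta/2)^2<(1-\eta)b^2$ and $(1-2\delta')(b-\delta/2)>b-\delta$. Let $\ell=\varepsilon^{1-2\delta'}$, so that $\ell\ge K\varepsilon\ln N$ for small $\varepsilon$. We use the polydisc $|\gamma|<1/\ell$, $|\tau|<\ell^{-M}$.

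On $|y|<2\ell$, (3) gives $|\gamma r_i|\le6\ell^{2M}$. The bracket in (6) is therefore $1+O(\ell^M)$, and (a) holds.

For real $y$, (3) gives $|r_i|\le(|y|/\pi)^{C+1}$. Apart from the constant term, the bracket and its derivative are bounded by a total of $2M$ terms of the form

$$|\tau|\,\ell^{-m/C}(|y|/\pi)^m,\qquad C\le m\le(C+1)M .$$

Maximizing over $y$ gives

$$\ell^{-m/C}(|y|/\pi)^me^{-2(1-\eta)y^2/\varepsilon^2}\le\ell^{-m/C}\Big(\frac{m\varepsilon^2}{2(1-\eta)b^2}\Big)^{m/2}.$$

The right side is log-convex in $m$, so it suffices to examine the endpoints. At $m=C$ it is at most $\varepsilon^M/\ell$. At $m=(C+1)M$ the fraction stays below a constant less than one. The value there is $e^{-\Omega(\varepsilon^{-2})}$, which is also at most $\varepsilon^M/\ell$.

Now $2M\ell^{-M-1}\varepsilon^M\to0$, and $|f|+\varepsilon|f'|$ is submultiplicative. Together with (5), this shows that for $|y|\ge\ell$,

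$$|\phi_i|+\varepsilon|\partial_y\phi_i|\le2e^{y^2/\ell}e^{2(1-\eta)y^2/\varepsilon^2}\le e^{(2-\eta)y^2/\varepsilon^2}.$$

Proposition 3 gives $|\Gamma(\gamma,\tau)|\le KN$. By Schwarz's lemma in $\tau$, $|\Gamma(\gamma,1)-\Gamma(\gamma,0)|\le2KN\ell^M$. Apply Cauchy's estimate in $\gamma$ to this difference and to the tail of $\Gamma(\gamma,0)$. For small $\varepsilon$ we obtain

$$|e_{MC}|\le4KN\ell^M+2KN\ell^{M+1}\le\varepsilon^{(b-\delta)/\varepsilon}.\qquad∎$$

## 4. Examples

In this section we prove Theorem 1(i) and the negative parts of Theorem 2. All hidden means are $1/2$. We prove Theorem 1(i) with $3\delta$ in place of $\delta$, which is equivalent. Every $o(1)$ refers to $\varepsilon\to0$, uniformly over the orders considered.

### 4.1 Stars and Pairs

A *star* has $n$ hidden roots, each joined with weight $t/\sqrt n$ to one child that is clamped at zero. Its norm is $t$. Give the child the bias that makes $\overline M=0$, and give each root the bias $t/(2\sqrt n)$. With $X=tn^{-1/2}\sum_jx_j$, the energy is $L(X)$ plus a constant.

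A *pair* has two hidden units, with $w_{21}=\varepsilon$, $h_1=0$ and $h_2=-\varepsilon/2$. Its energy is $L(\varepsilon x_1)-\varepsilon x_1x_2$ plus a constant.

In both networks the energy and its truncations are unchanged when $S$ and $u$ are replaced by $1-S$ and $1-u$ on the hidden units. So $u=1/2$ is both the exact posterior mean and a solution of every scheme's mean-field equations. Hence $e_{MC}=\widehat G_{MC}(u,1)+\ln Z$. Symmetry also gives $\vartheta(\gamma)=0$, so that

$$\Gamma_C^{\rm star}(\gamma)=-\ln\langle e^{-\gamma L_C(X)}\rangle,\qquad\Gamma_C^{\rm pair}(\gamma)=\gamma L_C(\varepsilon/2)-L(\gamma\varepsilon/2). \tag{7}$$

The same formulas hold without truncation. In particular the pair has $\rho=2\pi/\varepsilon$, which completes Theorem 2(i).

### 4.2 When M is Small

Suppose $M\le(b+2\delta)/\varepsilon$. By (7), the star with $n=1$ and $t=\varepsilon$ has error $r_C(\varepsilon/2)$. The pair has error $r_C(\varepsilon/2)-r_M(\varepsilon/2)$. By (4), one of the two errors has modulus at least

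$$\tfrac12|r_M(\varepsilon/2)|\ge\frac{(\varepsilon/2\pi)^{M+2}}{2(M+2)}\ge\varepsilon^{(b+2\delta+o(1))/\varepsilon}.$$

### 4.3 When C is Small

Suppose $M>(b+2\delta)/\varepsilon$ and $C\le2(b+\delta)/\varepsilon$. Take the star with $t=\varepsilon$ and $n=2p+2$, where $p=\lfloor C/2\rfloor$.

Here $X^2=O(\varepsilon)$ in every state, so $L(X)$ and $L_C(X)$ are $O(\varepsilon)$ by (4). Thus $\Gamma_C$ is holomorphic and bounded by one on a disc of radius $\Omega(1/\varepsilon)$. Its terms beyond order $M$ sum to at most $\varepsilon^{(b+2\delta-o(1))/\varepsilon}$ in modulus.

For $0\le s\le1$, the derivative of $-\ln\langle e^{-L-sr_C}\rangle$ in $s$ is an average of $r_C$ against a density that is at least $1/2$. Since $r_C$ has constant sign,

$$|\Gamma_C(1)-\Gamma(1)|\ge\tfrac12\langle|r_C(X)|\rangle\ge\frac1{2n}\Big(\frac{\varepsilon^2n}{16\pi^2}\Big)^{n/2}.$$

The last step keeps only the state in which all roots are on, and uses (4). The right side decreases in $n$ over the range considered, so it is at least $\varepsilon^{(b+\delta+o(1))/\varepsilon}$. It dominates the omitted terms, and $|e_{MC}|$ obeys a bound of the same form.

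### 4.4 When Both Orders are Large

Suppose $M>(b+2\delta)/\varepsilon$ and $C>2(b+\delta)/\varepsilon$, so that $p\ge b/\varepsilon$. We find a star whose error is $1-o(1)$. The idea is to tune $t$ until the last retained moment has size one and all earlier moments are negligible.

Take $n=(MC)^2$, and put $z=(X/\pi)^2$ and $\nu=t^2pM/b^2$. The $2j$th moment of a normalized sum of $n$ random signs lies between $(1-j^2/2n)(2j-1)!!$ and $(2j-1)!!$. The lower bound counts the index sequences in which $j$ distinct indices each occur twice. Stirling's formula now gives

$$(t^2j/b^2)^j\le\langle z^j\rangle\le\sqrt2\,(t^2j/b^2)^j\qquad(1\le j\le pM). \tag{8}$$

Also $\langle L^k\rangle/k!\le(t^2/16)^k$, because $L\le X^2/8$. Define $c_k=\langle|L_C(X)|^k\rangle/k!$.

*Choice of $t$.* By (4), $z^p\le1+2(p+1)(|L_C|+L)$. If $t\le\varepsilon$ and $c_M\le1$, then Minkowski's inequality and (8) give

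$$\nu^p\le\langle z^{pM}\rangle^{1/M}\le1+4(p+1)M\le6pM. \tag{9}$$

At $t=\varepsilon$ we have $\nu\ge1+2\delta/b$ and $6pM\le6p^2\nu$. So (9) fails there when $\varepsilon$ is small. By continuity there is $t\in(0,\varepsilon)$ with $c_M=1$. We fix this $t$, for which (9) holds.

*Earlier moments.* For $k\le M/2$, the bound $|L_C|\le L+z^p$, together with (8) and (9), gives

$$c_k\le(\varepsilon^2/8)^k+\sqrt2\,\big(12ep\,(k/M)^{p-1}\big)^k\le\alpha^k,\qquad\alpha=o(1).$$

For $M/2<k<M$, put $k_0=\lfloor M/2\rfloor$ and $s=(M-k)/(M-k_0)$. Hölder's inequality gives

$$c_k\le\alpha^{k_0s}\,\frac{(k_0!)^s(M!)^{1-s}}{k!}\le\alpha^{k_0s}(M/k_0)^{M-k}\le(3\sqrt\alpha)^{M-k}.$$

Hence $\sum_{1\le k<M}c_k=o(1)$.

*The error.* Write $\langle e^{-\gamma L_C}\rangle=1+\sum_ka_k\gamma^k$, so that $|a_k|\le c_k$. If $r_C\ge0$, then $L_C\ge0$. Otherwise the positive part of $L_C$ is at most $L$. In both cases $|a_M|=1-o(1)$.

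Expand the logarithm through degree $M$. At $\gamma=1$, the terms other than $a_M$ have total modulus at most $-\ln(1-\sum_{k<M}c_k)=o(1)$. Since $0\le\Gamma(1)\le\langle L\rangle=o(1)$, we get $|e_{MC}|\ge1-o(1)$.

Sections 4.2–4.4 cover all $M$ and $C$, and no network used has more than $(MC)^2+3$ units. This proves Theorem 1(i). ∎

### 4.5 Divergence at a Fixed Order C ≥ 3

Take three groups of $n$ hidden roots. Let $Y_a$ be $n^{-1/2}$ times the sum of the $x_j$ in group $a$. Add four visible units with

$$X_s=t(s_1Y_1+s_2Y_2+s_3Y_3),\qquad s\in\{\pm1\}^3,\quad s_1s_2s_3=1 .$$

Then $\|W\|=2t$. Give these units a common $\overline M$ at which the $C$th Taylor coefficient $d$ of $\psi$ is nonzero. Let $t=An^{1/C-1/2}$, with $A$ to be chosen.

Flipping any two groups permutes the four fields. Hence $\vartheta(\gamma)=0$, and $\rho_C$ is the distance from zero to the nearest zero of $\langle e^{-\gamma U_C}\rangle$. Since $|Y|^2\le3n/4$, we have $|U_C|\le K'|Y|^2\le K'n$ with $K'$ independent of $n$. In the state with all roots on,

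$$U_C/n\longrightarrow d\,(A/2)^C\big(3^C+3(-1)^C\big)\ne0 .$$

Fix $A$ so that this limit has modulus greater than $6\ln2$.

Suppose $\rho_C\ge1$ for infinitely many $n$. Along these $n$, the functions $f_n=n^{-1}\ln\langle e^{-\gamma U_C}\rangle$ are holomorphic in the unit disc, with $f_n(0)=0$ and $\operatorname{Re}f_n\le K'$. They are therefore locally bounded. The sub-Gaussian bound $\langle e^{Y_a^2}\rangle\le\sqrt2$ and Jensen's inequality give $f_n\to0$ for small real $\gamma$. By Vitali's theorem, $f_n\to0$ throughout the disc.

However, the state with all roots on has probability $2^{-3n}$. It alone forces $\liminf f_n>0$ at one of the points $\gamma=\pm1/2$, which is a contradiction. This is the mechanism of Yang and Lee (1952), by which a phase transition forces complex zeros. Adding at most two isolated units gives every large $N$ and completes Theorem 2(ii). ∎

## 5. Discussion

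Three constraints produce the constant $b$. Stopping Plefka's series costs roughly $\varepsilon^M$. Truncating the energy costs roughly $(C\varepsilon^2)^{C/2}$. At orders comparable to $1/\varepsilon$, the combined scheme breaks down once $MC$ passes $4e\pi^2/\varepsilon^2$. The first two balance at $C=2M$, and the third then gives $M=b/\varepsilon$.

This limit comes from combining the expansions. On the networks of Theorem 1(ii), Plefka's series for the exact energy converges to the exact answer.

Several questions remain. Theorem 1 is asymptotic in $\varepsilon$, and its third example grows with $MC$. It does not rule out orders that are very large compared with a prescribed network size. We do not know whether the factor $\ln N$ in Theorem 2(i), or the related size restriction in Theorem 1(ii), can be removed. Finally, we have treated only the sigmoid activation. The corresponding limits for noisy-or networks are still to be found.

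## Appendix A: A Complex Shift of a Gaussian Average

In this appendix we remove most of the oscillation from a complex Gaussian average. For a real potential, the drift used here is Föllmer's optimizer in the formula of Boué and Dupuis (1998); see Lehec (2013). Shifting into the complex domain to reduce cancellation is familiar from work on the sign problem (Alexandru et al., 2020). We combine the two, and bound what remains by the failure of the potential to be holomorphic.

Let $g_t$ be standard Brownian motion in $\mathbb R^k$, and let $\mathbb E_t$ denote conditioning on its past. The dot product is bilinear, and $\partial,\bar\partial$ are the Wirtinger gradients. We use the Clark–Ocone formula $H=\mathbb EH+\int_0^1\mathbb E_t[D_tH]\cdot dg_t$ for $H\in\mathbb D^{1,2}$, together with the standard rules for the Malliavin derivative $D$ (Nualart, 2006, Chapter 1).

**Lemma 4.** Let $B$ be a complex $d\times k$ matrix with $\|B\|^2\le\kappa$, and let $J=BB^{\mathsf T}$. Let $V:\mathbb C^d\to\mathbb C$ be smooth in the real sense, with $\partial V$ and $\bar\partial V$ both $\Lambda$-Lipschitz. Suppose $\kappa\Lambda$ is below a small absolute constant. Then for each $\theta\in\mathbb C^d$ the equation

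$$\zeta=\theta+Bg_1+J\int_0^1\mathbb E_t[\partial V(\zeta)]\,dt \tag{10}$$

has a unique square-integrable solution. For real 1-Lipschitz $f$ and real $s$,

$$\mathbb Ee^{s(f(\zeta)-\mathbb Ef(\zeta))}\le e^{2\kappa s^2}. \tag{11}$$

Put $\alpha_t=B^{\mathsf T}\mathbb E_t[\partial V(\zeta)]$ and $\Psi=\mathbb E[V(\zeta)-\frac12\int_0^1\alpha_t\cdot\alpha_t\,dt]$. There is a complex random variable $Y$ such that, for every entire $F$ of at most exponential growth,

$$\mathbb EF(\theta+Bg_1)=e^\Psi\,\mathbb E\big[F(\zeta)e^{-V(\zeta)}e^Y\big]. \tag{12}$$

For real $s$ it satisfies

$$\mathbb E|Y|^2\le8\kappa\,\mathbb E|\bar\partial V(\zeta)|^2,\qquad(\mathbb E|e^Y|^s)^2\le\mathbb Ee^{8s^2\kappa|\bar\partial V(\zeta)|^2}. \tag{13}$$

*Proof.* The right side of (10) is a contraction in $L^2$ with constant $\kappa\Lambda$. It preserves the bound $\|D_t\zeta\|\le2\sqrt\kappa$, where $D_t\zeta$ is viewed as a map from $\mathbb R^k$ to $\mathbb C^d$. Since $D$ is closed, the fixed point obeys this bound too. The Clark–Ocone integrand of $f(\zeta)$ is then bounded by $2\sqrt\kappa$, which gives (11).

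Define $F_t(z)=\mathbb EF(z+B(g_1-g_t))$ and

$$\zeta_t=\theta+Bg_t+B\int_0^t\alpha_s\,ds,\qquad\mathcal E_t=\exp\Big(-\int_0^t\alpha_s\cdot dg_s-\frac12\int_0^t\alpha_s\cdot\alpha_s\,ds\Big).$$

As $F_t$ is holomorphic, Itô's formula gives $dF_t(\zeta_t)=\partial F_t\cdot B(dg_t+\alpha_tdt)$ and $d\mathcal E_t=-\mathcal E_t\,\alpha_t\cdot dg_t$. The drift of the product $F_t(\zeta_t)\mathcal E_t$ cancels.

We check that this local martingale is a martingale. By (11) and Jensen's inequality, $\sup_t|\zeta_t|$ has all exponential moments. By Cauchy–Schwarz and Jensen's inequality, the fourth moment of $\mathcal E$ at any stopping time is at most $(\mathbb Ee^{K\kappa|\partial V(\zeta)|^2})^{1/2}$, with $K$ absolute. This is finite by (11) when $\kappa\Lambda$ is small. So the product is bounded in $L^2$ over stopping times.

Thus $\mathbb EF(\theta+Bg_1)=\mathbb E[F(\zeta)\mathcal E_1]$. This is (12), with $Y=V(\zeta)+\ln\mathcal E_1-\Psi$ and $\mathbb EY=0$.

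To find the Clark–Ocone integrand of $Y$, differentiate in a fixed real unit direction $e$. We have $D_t\zeta=Be+B\int_t^1D_t\alpha_s\,ds$ and

$$D_tY=\partial V\cdot D_t\zeta+\bar\partial V\cdot\overline{D_t\zeta}-\alpha_t\cdot e-\int_t^1D_t\alpha_s\cdot dg_s-\int_t^1\alpha_s\cdot D_t\alpha_s\,ds .$$

Since $D_t\alpha_s$ is measurable at time $s$, the definition of $\alpha$ shows that under $\mathbb E_t$ the first term cancels the third and the fifth. The fourth has conditional mean zero. Hence

$$\mathbb E_t[D_tY]=\mathbb E_t[\bar\partial V\cdot\overline{D_t\zeta}].$$

The martingales representing $\operatorname{Re}Y$ and $\operatorname{Im}Y$ therefore each have quadratic variation at most $Q=4\kappa\int_0^1\mathbb E_t|\bar\partial V(\zeta)|^2dt$. This gives the first bound in (13). The second follows from $(\mathbb Ee^{s\operatorname{Re}Y})^2\le\mathbb Ee^{2s^2Q}$ and Jensen's inequality. ∎

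## Appendix B: Proof of Proposition 3

Replacing $(W,y,\varepsilon,\gamma)$ by $(W/\ell,y/\ell,\varepsilon/\ell,\gamma\ell)$, we may assume that $\ell=1$, that $|\gamma|<1$, and that $\varepsilon\ln N$ is as small as we wish.

Put $\eta_0=\eta/100$. We choose a small $a>0$, then a small $c_1>0$, and finally the bound on $\varepsilon\ln N$. All constants depend only on $\eta$, and $K$ may change from line to line.

Call a quantity *negligible* if its modulus is at most $e^{-c/\varepsilon}$ for a constant $c>0$. A negligible quantity remains so when multiplied by the fixed powers of $N$ that occur below.

### B.1 Splitting the Factors

Let $P_i$ be the Taylor polynomial in $y$ of $\phi_i$ of degree $D=\lfloor c_1/\varepsilon\rfloor$. By (a), its $k$th coefficient has modulus at most $e2^{-k}$. Hence

$$|P_i(y)|,\ |P_i'(y)|\le6\max(1,|y|)^D\qquad(y\in\mathbb C). \tag{14}$$

On $|y|\le1$, both $\phi_i-P_i$ and its derivative are negligible. So $P_i$ has a logarithm there that is close to $f_i$ and bounded by 2.

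We always have $|X_i|\le\varepsilon\sqrt N$. Let $R_i$ be $\phi_i-P_i$ multiplied by a cutoff that equals one on this range, vanishes beyond twice this range, and has slope at most $2/\varepsilon$. By (b) and (14), there is a negligible $\xi_0$ such that

$$|R_i|+\varepsilon|R_i'|\le\xi_0\,e^{(2-\eta/2)y^2/\varepsilon^2}\qquad(y\in\mathbb R).$$

We claim that there is a complex measure $\mu_i$ on $\mathbb C$ with

$$R_i(y)=\int e^{sy}d\mu_i(s),\qquad\int e^{(1/8+2\eta_0)\varepsilon^2(\operatorname{Re}s)^2}d|\mu_i|(s)\ \text{ negligible}. \tag{15}$$

Use a smooth partition of unity to cut $R_i$ into pieces supported on $|y/\varepsilon-k|\le1$, for $k\in\mathbb Z$. Write the $k$th piece as $e^{4ky/\varepsilon}H_k(y)$ and apply Fourier inversion to $H_k$. By Cauchy–Schwarz and Plancherel, $\|\widehat H_k\|_1\le K\sup(|H_k|+\varepsilon|H_k'|)$. The $k$th piece therefore contributes at most

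$$K\xi_0\exp\{(2+32\eta_0)k^2-4k^2+(2-\eta/2)k^2+K|k|\}$$

to the second integral in (15). This is summable in $k$, which proves the claim.

### B.2 Gaussian Representation

For a hidden unit $j$, put $m_j(z)=\langle e^{zx_j}\rangle$ and $v_j=u_j(1-u_j)$. We use coordinates $(z,\xi)$, with one $z_j$ for each hidden unit and one $\xi_i$ for each unit. Define a complex symmetric matrix $J$ by

$$\tfrac12(x,y)\cdot J(x,y)=\gamma\,x\cdot Wx+y\cdot Wx,$$

where $x$ vanishes on the visible units. Then $\|J\|\le3\varepsilon$. With $s_0=\sqrt{3\varepsilon}$, the block matrix $B=\frac12[\,s_0I+J/s_0,\ \ \mathrm i(s_0I-J/s_0)\,]$ satisfies $BB^{\mathsf T}=J$ and $\|B\|^2\le\kappa:=6\varepsilon$.

For a set $I$ of units and a complex vector $w$, define

$$\mathcal Z_I(w)=\Big\langle e^{\gamma x\cdot Wx+(\vartheta+w)\cdot x}\prod_{i\notin I}P_i(X_i)\Big\rangle,\qquad F_{I,w}(z,\xi)=\prod_jm_j(z_j+w_j)\prod_{i\notin I}P_i(\xi_i).$$

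Differentiating the Gaussian moment generating function in $y$ gives

$$\mathcal Z_I(w)=\mathbb EF_{I,w}\big((\vartheta,0)+Bg_1\big). \tag{16}$$

Expanding $\prod_i(P_i+R_i)$ gives

$$\mathcal Z=\sum_I\int\mathcal Z_I(W^{\mathsf T}s)\prod_{i\in I}d\mu_i(s_i), \tag{17}$$

where $s_i=0$ outside $I$ and only the hidden coordinates of $W^{\mathsf T}s$ are used.

### B.3 Choice of the Shift

Let $\chi$ be a fixed smooth cutoff, scaled to equal one on $|z|\le a$ and zero on $|z|\ge2a$. Take

$$V=\sum_jV_j(z_j)+\sum_i\chi(\xi_i)\ln P_i(\xi_i),\qquad V_j(z)=\tfrac12v_jz^2+\chi(z)\big(\ln m_j(z)-\tfrac12v_jz^2\big).$$

Near zero, $\ln m_j(z)=\frac12v_jz^2+O(v_j|z|^3)$, uniformly in $u_j$. So $Q_j=\partial V_j/v_j$ vanishes at zero and differs from the identity by a function of size $O(a^2)$ and Lipschitz constant $O(a)$. In particular $Q_j$ is 2-Lipschitz.

The constant $\Lambda$ depends only on $a$, so Lemma 4 applies with $\theta=(\vartheta,0)$. Write $\zeta=(z,\xi)$ and $\overline Q(\vartheta)=(\mathbb EQ_j(z_j))_j$.

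By (10), a change $h$ in $\vartheta$ changes $\zeta$ by $(h,0)$ plus an error of $L^2$ norm at most $2\kappa\Lambda|h|$. Thus $\overline Q-\mathrm{id}$ has Lipschitz constant at most $1/10$. It follows that $\overline Q$ has a unique zero $\vartheta_0(\omega)$. Both $\zeta$ and $\vartheta_0$ are fixed points of uniform contractions, so they depend continuously on their parameters. So does $\Psi$.

From now on assume $|\vartheta-\vartheta_0|<a/10$, in the Euclidean norm. Then $|\overline Q|\le a/8$, and so $|\mathbb Ez_j|\le a/4$. By (10), $\mathbb E\xi=W(v_j\overline Q_j)_j$, so $|\mathbb E\xi_i|\le a/4$ as well.

Let $\Delta$ be the Euclidean distance from $\zeta$ to the polydisc of radius $a/2$. Applying (11) to each coordinate shows that $\Pr(\Delta>0)$ and $\mathbb E\Delta^2$ are negligible. Applying it to $\Delta$ then gives

$$\mathbb Ee^{c\Delta^2/\varepsilon}\le K \tag{18}$$

for an absolute constant $c>0$. Since $V$ is holomorphic on this polydisc, $|\bar\partial V(\zeta)|\le\Lambda\Delta$. By (13), $\mathbb E|Y|^2$ is negligible and $\mathbb E|e^Y|^3\le K$.

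### B.4 A Bound for All Complex Fields

We prove that

$$|\mathcal Z_I(w)|,\ \ v_j^{-1}|\partial_{\vartheta_j}\mathcal Z_I(w)|\ \le\ K^{|I|+1}\,|e^\Psi|\,e^{(1/8+2\eta_0)|\operatorname{Re}w|^2}. \tag{19}$$

The bound must not depend on $\operatorname{Im}w$, because (15) places no weight on $\operatorname{Im}s$.

Consider one hidden unit and drop its index. Put $h=\operatorname{Re}w$ and

$$A=m(w),\qquad A_1=m'(w)/v=e^{(1-u)w}-e^{-uw},$$

$$T^2=|A|^2+\eta_0v|A_1|^2,\qquad\lambda=\overline AA_1/T^2 .$$

The variance of $e^{wx}$ is $v|A_1|^2$. Therefore $T^2=(1-\eta_0)|m(w)|^2+\eta_0m(2h)$.

Hoeffding's lemma gives $|m(w)|^2\le e^{h^2/4}$. It also gives $m(2h)\le\min(e^{h^2/2},e^{2|h|})\le e^{h^2/4}(1+4h^2)$. Hence

$$T\le e^{(1/8+2\eta_0)h^2}. \tag{20}$$

Next, for all complex $z$,

$$|m(z+w)e^{-V_j(z)}|\le T\exp\Big\{\operatorname{Re}\big(\lambda vQ_j(z)\big)-\tfrac14\eta_0v|\lambda|^2+K(|z|-a/2)_+^2\Big\}. \tag{21}$$

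To see this for $|z|\le a$, put $q=vQ_j(z)=m'(z)/m(z)$. The left side equals $|A+qA_1|$, and $|q|^2\le\eta_0v/2$ if $a$ is small. Thus

$$\ln\frac{|A+qA_1|}T\le\frac{|A+qA_1|^2-T^2}{2T^2}\le\operatorname{Re}(\lambda q)-\frac{\eta_0v|A_1|^2}{4T^2}.$$

Since $|\lambda|\le|A_1|/T$, this gives (21).

For $|z|>a$, use $|m(z+w)|\le e^{|z|}m(h)\le e^{|z|}T/\sqrt{\eta_0}$, together with $|V_j|\le K|z|^2$ and $v|\lambda|^2\le1/\eta_0$. The total loss in the exponent is $O(1+|z|^2)$, which the last term of (21) absorbs.

By (14), each factor $|P_i(\xi_i)e^{-\chi\ln P_i}|$ is at most $\exp\{KD(|\xi_i|-a/2)_+^2\}$. For $i\in I$ the polynomial is absent, and the remaining factor is at most $e^2$. Put $\Sigma^2=\sum_jv_j|\lambda_j|^2$ and $f(\zeta)=\sum_j\operatorname{Re}(\lambda_jv_jQ_j(z_j))$. Multiplying the bounds gives

$$|F_{I,w}(\zeta)e^{-V(\zeta)}|\le e^{2|I|}\Big(\prod_jT_j\Big)\exp\{f(\zeta)-\eta_0\Sigma^2/4+KD\Delta^2\}.$$

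Here $K$ does not depend on $c_1$. We choose $c_1$ so that (18) gives $\mathbb Ee^{3KD\Delta^2}\le K$.

The function $f$ is $2\Sigma$-Lipschitz, and $|\mathbb Ef|\le\Sigma|\overline Q|\le\Sigma$. Apply (12) to (16), and use Hölder's inequality on the three factors $e^f$, $e^{KD\Delta^2}$ and $|e^Y|$. By (11),

$$|\mathcal Z_I(w)|\le K^{|I|+1}|e^\Psi|\Big(\prod_jT_j\Big)\exp\{\Sigma+K\varepsilon\Sigma^2-\eta_0\Sigma^2/4\}.$$

The last exponential is bounded uniformly in $\Sigma$. With (20), this proves the first bound in (19).

For the second bound, one factor $m_j(z_j+w_j)$ is replaced by $m_j'(z_j+w_j)/v_j$. This has modulus at most $2e^{|z_j|+|h_j|}$. After multiplication by $e^{-V_j}$ it is at most $K\exp\{h_j^2/8+K(|z_j|-a/2)_+^2\}$. The same argument applies with $\lambda_j$ replaced by zero.

### B.5 The Stationary Point

We have $|\operatorname{Re}W^{\mathsf T}s|^2\le\varepsilon^2\sum_i(\operatorname{Re}s_i)^2$. So by (15) and (19), the terms of (17) with $I\ne\emptyset$ total at most $K|e^\Psi|((1+\xi_1)^N-1)$ for a negligible $\xi_1$. This is a negligible multiple of $|e^\Psi|$. The same holds after applying $v_j^{-1}\partial_{\vartheta_j}$.

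In the remaining term, $F_{\emptyset,0}e^{-V}=1$ on the event $\Delta=0$. For the derivative, the corresponding expression equals $Q_j(z_j)$ on this event. These expressions have bounded third moments, and $\Pr(\Delta>0)$ is negligible. Hölder's inequality and the bound $|e^Y-1|\le|Y|(1+|e^Y|)$ now give

$$\mathcal Z=e^\Psi(1+\text{negligible}),\qquad\Phi_j:=\frac{\partial_{\vartheta_j}\mathcal Z}{v_j\mathcal Z}=\overline Q_j+\text{negligible}. \tag{22}$$

In particular $\mathcal Z\ne0$, and $\Phi$ is holomorphic on the open set $|\vartheta-\vartheta_0(\omega)|<a/10$.

By (22), the map $h\mapsto h-\Phi(\vartheta_0+h)$ sends the ball of radius $a/10$ into the ball of radius $a/80$. By Cauchy's estimate, its derivative has norm at most $1/4$ on the ball of radius $a/20$. So $\Phi$ has exactly one zero $\vartheta(\omega)$ in the larger ball, and its Jacobian there is invertible.

The implicit function theorem, uniqueness, and the continuity of $\vartheta_0$ show that $\vartheta(\omega)$ is holomorphic on the whole polydisc. At $\omega=0$, equation (10) gives $\vartheta=\mathbb Ez$, so $|\vartheta_j|\le a/4$. There $\Phi_j=0$ means $e^{\vartheta_j}=1$, and hence $\vartheta(0)=0$. Thus $\Gamma=-\ln\mathcal Z(\omega,\vartheta(\omega))$ is the required extension.

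Finally, $\mathbb E|\zeta|^2\le KN$ by (11), so $|\Psi|\le KN$. By (22), the continuous function $\Gamma+\Psi$ stays within distance one of $2\pi\mathrm i\mathbb Z$, and hence of a single point of that set. Since $\Gamma(0)=0$, we conclude that $|\Gamma|\le KN$. ∎
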